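# Layering characterizes scalable algebraic connectivity under node deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots following a leader must fix their coupling weights before knowing which $k$ of them will leave. We determine when the weights can be chosen so that the surviving network has an algebraic connectivity bounded below independently of its size. For fixed $k$ and sensing digraphs of bounded degree, this is possible if and only if the robots can be arranged in layers so that each has $k+1$ disjoint paths of bounded length to upper layers, none descending more than one layer. The condition can be tested in polynomial time. If sensing is also symmetric, the best guarantee and the reciprocal path length are polynomially related, and one choice of weights withstands any number of sufficiently scattered deletions. For symmetric sensing and one deletion, a layered path graph whose links may skip layers achieves the square of the optimum, up to degree and logarithmic factors. For two deletions such graphs no longer suffice.

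## I. Introduction

The rate at which a formation converges to its leader is the algebraic connectivity of its interaction graph. With symmetric weights and bounded degrees, this rate is $O(1/n)$ for $n$ followers [1], [2]. Asymmetric weights can make it independent of $n$, as shown for lattices in [3]. However, a bias toward the leader may become a trap when the preferred route is broken. Fiedler's bound for undirected graphs, by which a deletion costs at most one [4], says nothing at the scale of these rates.

Yoshise and Yamamoto [5] studied node deletion in *layered path graphs*, where information flows both ways along the paths within a layer and one way between layers. Under a condition on adjacent nodes, they proved that the algebraic connectivity remains one exactly when every surviving follower keeps a neighbor in the layer above. Their work leaves a design question. Given only who can sense whom, is there *any* interaction graph that remains fast when robots leave, and must it be hierarchical?

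Related work addresses different questions. The Cheeger inequalities in [6], [7] describe the best weights for a prescribed stationary distribution, without failures. The neighbor selection rule of [8] accelerates an intact network by ordering it along a Laplacian eigenvector. Conditions involving many outside neighbors [9], or many short independent paths [10], govern whether certain nonlinear protocols converge under attack. The condition in [10] is the closest to ours in form, but it concerns a relay protocol and not the rate attainable by linear coupling.

### Contribution

Let $\Lambda_k$ be the largest algebraic connectivity that fixed, normalized weights can guarantee after any $k$ followers leave. We introduce a combinatorial quantity, the *fan number* $\rho_k$, which extends the from-above degree condition of [5] and is computable in polynomial time.

1. For fixed $k$ and sensing digraphs of bounded degree, $\Lambda_k$ is bounded away from zero if and only if $\rho_k$ is bounded (Theorem 11). Necessity holds against all choices of nonnegative weights.
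2. For symmetric sensing of any degree, $\Lambda_k\geqslant 1/(64(k+1)\rho_k^2)$. The same weights tolerate any deletion set with at most $k$ nodes in each ball of radius $\rho_k$. For bounded degree and no large holes, staying connected after any $k$ deletions is already enough for a size-independent rate (Corollary 12).
3. For symmetric sensing of degree at most $\Delta$ with $\Lambda_1>0$,
$$
\Lambda_1^{-1/2}\leqslant\rho_1\leqslant 2+\frac{\Delta}{\Lambda_1}\log\Bigl(1+\frac1{\Lambda_1}\Bigr).
$$
Both inequalities are sharp up to absolute constants. The first is achieved by a layered path graph with links that may skip layers (Theorem 14).

The main tool is a two-sided estimate of the effect of node deletion in an arbitrary weighted leader–follower digraph (Theorem 6).

### Paper organization

Section II fixes the model and recalls some matrix theory. Section III contains the results and their proofs. Section IV gives examples on sharpness, and Section V lists what remains open.

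## II. Preliminaries

A *sensing digraph* $H$ has node set $V=\{r\}\cup F$, where $r$ is the leader and $F$ consists of $n$ followers. We write $v\to u$ if $v$ can observe $u$. Paths follow these arrows, so they run against the flow of information. The length of a path is its number of edges.

Every follower has in-degree and out-degree at most $\Delta$. We denote by $\beta(\ell)$ the largest number of nodes within distance $\ell$ from a follower. We call $H$ *symmetric* if all its edges are two-way, and then regard it as undirected. Throughout, $1\leqslant k<n$.

A *design* $G$ assigns weights $w(v,u)\geqslant0$ to the edges $v\to u$ with $v\in F$, subject to $\sum_u w(v,u)\leqslant1$. Any unweighted interaction graph on $H$ becomes a design after division by $\Delta$. The Laplacian is
$$
(L_Gx)(v)=\sum_u w(v,u)\bigl(x(v)-x(u)\bigr),
$$
with a zero row at $r$. Removing the row and column of $r$ gives $L_G[r]$.

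Let $\mu(K)$ be the least real part of an eigenvalue of a matrix $K$. The *algebraic connectivity* of $G$ is
$$
\lambda(G):=\operatorname{Re}\lambda_2(L_G)=\mu(L_G[r]).
$$
For $S\subsetneq F$, the design $G-S$ results from deleting $S$ and its incident edges. The other weights stay unchanged. We study
$$
\Lambda_k(H):=\max_G\ \min_{S\subset F,\ \#S\leqslant k}\lambda(G-S).
$$

The *walk* $(X_t)$ of $G$ moves from a follower $v$ to $u$ with probability $w(v,u)$, and otherwise stays at $v$. It stops at the time $\tau$ when it reaches $r$. Its transition matrix on $F$ is $I-L_G[r]$. By the Perron–Frobenius theorem this matrix has spectral radius $1-\lambda(G)$, so $0\leqslant\lambda(G)\leqslant1$.

**Fact 1** ([11]; part (iii) is due to Cohen [12])**.** *Let $K$ be a real square matrix with nonpositive off-diagonal entries.*

*(i) If $Ky\geqslant ty$ for a positive vector $y$, then $\mu(K)\geqslant t$.*

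*(ii) Every principal submatrix $K'$ satisfies $\mu(K')\geqslant\mu(K)$.*

*(iii) The function $D\mapsto\mu(K+D)$ is concave on real diagonal matrices.*

## III. Results

We first define the fan number and estimate the effect of deletion on a given design. We then compare $\Lambda_k$ with $\rho_k$, and finally specialize to layered path graphs.

### A. Layerings and fans

**Definition 2** (Layering)**.** A *layering* is a map $h:V\to\mathbb Z_{\geqslant0}$ that vanishes exactly at $r$. Smaller values represent upper layers. A path from a follower $v$ is *admissible* if all its nodes satisfy $h\leqslant h(v)+1$, and its last node, and no other, satisfies $h<h(v)$.

**Definition 3** (Fan number)**.** A *$k$-fan* at $v$ is a list of $k+1$ admissible paths from $v$, no two of which share a follower other than $v$. Its *size* is the sum of their lengths. The *fan number* $\rho_k(H)$ is the least $\rho$ for which some layering gives every follower a $k$-fan of size at most $\rho$. It is $\infty$ if there is no such $\rho$.

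If $v\to r$, this edge may be listed $k+1$ times, since the leader is never deleted. Always $\rho_k\geqslant k+1$. Equality holds if, in some layering, every follower observes either the leader or $k+1$ nodes of the layer above.

**Proposition 4.** *The fan number, and a layering and fans attaining it when it is finite, can be computed in time polynomial in $n$.*

*Proof.* For a given $h$, finding a smallest fan at $v$ is a minimum-cost flow problem. Discard the nodes with $h>h(v)+1$ and send $k+1$ units from $v$ to $\{h<h(v)\}$, with unit edge costs and unit capacities on the other followers.

Fix $\rho$ and start with $h=1$ on $F$. While some follower $v$ has no fan of size at most $\rho$, increase $h(v)$ by one. Report failure if a value exceeds $n$. This is the value iteration familiar from energy games [13], and it makes at most $n^2$ increments.

Suppose that a layering $h^*$ with such fans exists. Replacing its values by their ranks preserves the fans, so we may assume $h^*\leqslant n$. If $h\leqslant h^*$ and $h(v)=h^*(v)$, the fan of $v$ for $h^*$ can be truncated to a fan for $h$. Thus $h(v)$ is not increased. Consequently $h\leqslant h^*$ throughout, and the procedure succeeds. No fan has size above $n+k$, so it suffices to try these values of $\rho$. ∎

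**Lemma 5.** *Fix a layering, a follower $v$ and an integer $\ell\geqslant2$. Suppose that every $S\subset F\setminus\{v\}$ with $\#S\leqslant k$ is avoided by an admissible path $P_S$ from $v$ of length at most $\ell$. Then $v$ has a $k$-fan of size at most $\min\{2\ell^{k+1},\,\beta(\ell)+k\}$.*

*Proof.* We may assume that $v\not\to r$. Select $P_\emptyset$. Whenever $P_S$ is selected and $\#S<k$, select $P_{S\cup\{s\}}$ for each follower $s\neq v$ on $P_S$. At most $1+\ell+\dots+\ell^k\leqslant2\ell^k$ paths are selected. Their union $U$ has at most $2\ell^{k+1}$ edges and $\beta(\ell)$ nodes.

Every $T\subset F\setminus\{v\}$ with $\#T\leqslant k$ is avoided by a selected path. Indeed, start with $S=\emptyset$, and add a node of $P_S\cap T$ to $S$ as long as one exists.

Add an auxiliary edge to $r$ from each follower of $U$ with $h<h(v)$. By Menger's theorem there are $k+1$ internally disjoint paths from $v$ to $r$. Stop each at its first node with $h<h(v)$. The result is a fan in $U$. Its paths share no edge, and no node except $v$ and possibly $r$. Both bounds follow. ∎

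### B. Algebraic connectivity of digraphs under node deletion

For a design $G$ and $S\subsetneq F$, let $\partial S$ be the set of followers outside $S$ that give positive weight to a node of $S$. Thus $\#\partial S\leqslant\Delta\,\#S$. Define the *avoidance probability*
$$
\delta(S):=\min_{v\in F\setminus S}\mathbb P_v(\text{the walk of $G$ reaches $r$ without visiting $S$}).
$$
It refers only to the intact design.

**Theorem 6.** *For every design $G$ and every $S\subsetneq F$,*
$$
\lambda(G-S)\geqslant\delta(S)\,\lambda(G).\tag{1}
$$
*If $\lambda(G-S)>0$, then*
$$
\delta(S)\geqslant\bigl(1+1/\lambda(G-S)\bigr)^{-\#\partial S}.\tag{2}
$$

*Proof.* Put $K_0=L_{G-S}[r]$ and $a(v)=w(v,r)$, so that $K_0\mathbf1=a$. Let $D$ be diagonal with entries $\sum_{s\in S}w(v,s)$. Then $K=K_0+D$ is the principal submatrix of $L_G[r]$ on $F\setminus S$. When $\mu(K)>0$, the probabilities in the definition of $\delta(S)$ form the vector $K^{-1}a$.

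For (1), assume $\lambda(G)>0$ and take $0<\delta'<\delta(S)$. By Fact 1(ii), $\mu(K)\geqslant\lambda(G)$. For small $\varepsilon>0$, the vector
$$
y=\mathbf1-K^{-1}a+\varepsilon K^{-1}\mathbf1
$$
satisfies $0<y\leqslant(1-\delta')\mathbf1$. Hence $Ky=D\mathbf1+\varepsilon\mathbf1\geqslant Dy/(1-\delta')$, and Fact 1(i) gives $\mu(K-D/(1-\delta'))\geqslant0$. Since
$$
K_0=\delta'K+(1-\delta')\bigl(K-D/(1-\delta')\bigr),
$$
Fact 1(iii) yields $\mu(K_0)\geqslant\delta'\lambda(G)$. Let $\delta'\to\delta(S)$.

For (2), write $\lambda'=\lambda(G-S)$ and pass from $K_0$ to $K$ by adding the nonzero entries of $D$ one at a time. Each intermediate matrix $J$ satisfies $0\leqslant I-J\leqslant I-K_0$. It describes a walk that is killed at $v$ with probability $[J-K_0]_{vv}$ per step, and that reaches $r$ with probabilities $J^{-1}a$. A diagonal entry of a nonnegative matrix is at most its spectral radius, so
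$$
[J^{-1}]_{bb}=\sum_{t\geqslant0}[(I-J)^t]_{bb}\leqslant\sum_{t\geqslant0}(1-\lambda')^t=1/\lambda'.
$$

Let $J'$ be obtained by adding $\kappa\leqslant1$ to $[J]_{bb}$. Put $p=J^{-1}a$ and $p'=(J')^{-1}a$. Then
$$
p(v)=p'(v)+\kappa\,p'(b)\,[J^{-1}]_{vb}.
$$
The probability $\gamma(v)$ of ever visiting $b$ from $v$ is the same for the two walks. The Markov property gives $[J^{-1}]_{vb}=\gamma(v)[J^{-1}]_{bb}$ and $p'(v)\geqslant\gamma(v)p'(b)$. Therefore $p\leqslant(1+1/\lambda')p'$. There are $\#\partial S$ steps, and the initial vector is $K_0^{-1}a=\mathbf1$. ∎

Thus, in a bounded-degree design with $\lambda(G)$ bounded below, deleting a bounded set $S$ makes the rate small exactly when $\delta(S)$ is small.

The next lemma extracts from a design one potential that serves all deletion sets.

**Lemma 7.** *Suppose that $\lambda(G-S)\geqslant\lambda>0$ whenever $\#S\leqslant k$, and put $M=k\Delta\log(1+1/\lambda)$. There is a function $\eta$ on $V$, zero at $r$ and positive on $F$, with the following property. For every such $S$ and every $v\in F\setminus S$, some path $v=x_0\to\dots\to x_T=r$ avoids $S$ and satisfies*
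$$
\eta(x_t)+\lambda t\leqslant\eta(v)+M\qquad(0\leqslant t\leqslant T).\tag{3}
$$

*Proof.* Define $\eta(v)=\log\mathbb E_v e^{\lambda\tau}$ for the walk of the intact design. This is finite because $1-\lambda(G)<e^{-\lambda}$. The process
$$
Y_t=\exp\bigl(\eta(X_{t\wedge\tau})+\lambda(t\wedge\tau)\bigr)
$$
is the conditional expectation of $e^{\lambda\tau}$ given the first $t$ steps, so it is a nonnegative martingale. Stopping it when it first exceeds $e^MY_0$ shows that
$$
\mathbb P_v\bigl(\sup\nolimits_tY_t>e^MY_0\bigr)<e^{-M}.
$$
By (2), the walk reaches $r$ without visiting $S$ with probability at least $e^{-M}$. Some trajectory therefore does so while satisfying (3). Erasing its loops and pauses can only decrease the indices of the remaining nodes, which preserves (3). ∎

### C. Algebraic connectivity of optimal designs

We begin with the necessity of a layering.

**Proposition 8.** *If $\Lambda_k>0$, then*
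$$
\rho_k\leqslant\min\{2\ell^{k+1},\,\beta(\ell)+k\},\qquad
\ell=\Bigl\lceil\frac{2k\Delta}{\Lambda_k}\log\Bigl(1+\frac1{\Lambda_k}\Bigr)\Bigr\rceil.\tag{4}
$$

*Proof.* Apply Lemma 7 to an optimal design with $\lambda=\Lambda_k$, and set $h=\lceil\eta/M\rceil$. A path satisfying (3) stays in $\{h\leqslant h(v)+1\}$. Either it reaches $r$ within $\ell$ steps, or $\eta(x_\ell)\leqslant\eta(v)-M$ and hence $h(x_\ell)<h(v)$. In both cases it has an admissible initial segment of length at most $\ell$. Since $\Lambda_k\leqslant1$ gives $\ell\geqslant2$, Lemma 5 applies. ∎

We prove the converse first for arbitrary sensing digraphs.

**Proposition 9.** *If $\rho=\rho_k<\infty$, then $\Lambda_k\geqslant(56\Delta\rho)^{-4k\Delta\rho}$.*

*Proof.* Fix a layering and fans of size at most $\rho$. Put $p(r)=0$. For a follower $v$, let $p(v)$ be the minimum of $\rho h(x_0)-j$ over all fan paths $x_0\to\dots\to x_s$ with $v=x_j$ and $j<s$. Then
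$$
\rho(h(v)-2)<p(v)\leqslant\rho h(v).\tag{5}
$$
Let $v^+=x_{j+1}$ on a minimizing path. We have $p(v^+)\leqslant p(v)-1$. This is immediate if $j+1<s$. Otherwise it follows from $p(v^+)\leqslant\rho(h(x_0)-1)$ and $j<\rho$.

Give weight $1/2$ to $v\to v^+$, and weight $\varepsilon=1/(56\Delta\rho)$ to every other edge $v\to u$ with $h(u)\leqslant h(v)+1$. Every fan edge then has weight at least $\varepsilon$. For $y=2^{p/\rho}$, inequality (5) gives $y(u)\leqslant8y(v)$ along weighted edges. Hence
$$
(L_Gy)(v)\geqslant\Bigl(\frac{1-2^{-1/\rho}}2-7\Delta\varepsilon\Bigr)y(v)\geqslant\frac{y(v)}{8\rho}.
$$
It follows that $\lambda(G)\geqslant1/(8\rho)$ and that $y(X_t)$ is a supermartingale. By (5), a walk started in $\{h\leqslant i-3\}$ ever visits $\{h\geqslant i\}$ with probability at most $1/2$.

Let $\#S\leqslant k$, so that every survivor has a fan path avoiding $S$. The walk can enter $S$ only from $\partial S$. Start it at a node of $\partial S$ in layer $i$. With probability at least $\varepsilon^{3\rho}$, it follows three successive fan paths avoiding $S$, or fewer if it reaches $r$. From there, with probability at least $1/2$, its first node in $\partial S\cup\{r\}$ has $h<i$.

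At most $k\Delta$ layers meet $\partial S$, so the strong Markov property gives $\delta(S)\geqslant(\varepsilon^{3\rho}/2)^{k\Delta}$. The claim follows from (1) and $\rho\geqslant2$. ∎

For symmetric sensing the bound becomes quadratic, and the total number of deletions no longer matters. The proof uses the path method for Poincaré inequalities [14], with path weights chosen to pay for their own congestion.

**Proposition 10.** *Let $H$ be symmetric. Fix a layering $h\leqslant m$ and $k$-fans of size at most $\rho$ at all followers, and put $q=k+1$. There is a design $G$ with the following property. If $S\subsetneq F$ and every surviving follower has a fan path avoiding $S$, then $L_{G-S}$ has real spectrum and*
$$
\lambda(G-S)\geqslant\lambda_0:=\frac1{64\,q\rho^2}.\tag{6}
$$
*Moreover, solutions of $\dot x=-L_{G-S}[r]\,x$ satisfy*
$$
\|x(t)\|_\infty\leqslant\sqrt{2\rho n(4q)^m}\;e^{-\lambda_0t}\,\|x(0)\|_\infty.\tag{7}
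$$

*Proof.* For followers $v,u$, let $A_{vu}$ count the paths of the fan at $v$ that end at $u$. Let $B_{vu}$ count the edges of that fan incident with $u$, with multiplicity. The row sums of $A$ and $B$ are at most $q$ and $2\rho$. For $y=(4q)^h$ on $F$, admissibility gives
$$
Ay\leqslant y/4,\qquad By\leqslant8q\rho\,y.
$$
Set $\varepsilon=1/(32q\rho)$ and $Q=2A+\varepsilon B$. Then $Qy\leqslant\frac34y$, so the row vector $f=\mathbf1^{\!\top}\sum_{j\geqslant0}Q^j$ is finite, and its entries are at least one.

For an undirected edge $e$ and a follower $u$, define
$$
c(e)=\sum_{v\in F}f(v)\,\#\{\text{paths of the fan at $v$ containing $e$}\},\qquad
\pi(u)=\sum_{e\ni u}c(e).
$$
Then $\pi=fB\geqslant\mathbf 1^{\!\top}$ and
$$
f=\mathbf1^{\!\top}+2fA+\varepsilon\pi.\tag{8}
$$
Take $w(v,u)=c(vu)/\pi(v)$. The matrix $L_{G-S}[r]$ is self-adjoint for the inner product weighted by $\pi$. With $x(r)=0$, its quadratic form is
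$$
\mathcal E(x)=\sum_{uu'\in E(H-S)}c(uu')\bigl(x(u)-x(u')\bigr)^2.
$$

For each surviving follower $v$, choose a fan path $P_v$ avoiding $S$, and call its last node $\bar v$. By the Cauchy–Schwarz inequality,
$$
x(v)^2\leqslant2x(\bar v)^2+2\rho\sum_{uu'\in P_v}\bigl(x(u)-x(u')\bigr)^2.
$$
Multiplying by $f(v)$ and summing gives
$$
\sum_{u\in F\setminus S}\bigl(f(u)-2(fA)(u)\bigr)x(u)^2\leqslant2\rho\,\mathcal E(x).
$$
By (8), the left side is at least $\varepsilon\sum_u\pi(u)x(u)^2$. This proves (6).

Finally, $fy\leqslant4\cdot\mathbf1^{\!\top}y$ and $y\geqslant4\cdot\mathbf1$ imply $\sum_vf(v)\leqslant n(4q)^m$. Hence $\sum_u\pi(u)\leqslant2\rho n(4q)^m$. The $\pi$-weighted norm of $x(t)$ contracts at rate $\lambda_0$ and dominates $\|x(t)\|_\infty$, which gives (7). ∎

The main result now follows.

**Theorem 11.** *Fix $k$ and $\Delta$, and let $\mathcal H$ be any family of sensing digraphs whose followers have in- and out-degrees at most $\Delta$. The following are equivalent:*

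*(a) $\inf_{H\in\mathcal H}\Lambda_k(H)>0$;*

*(b) $\sup_{H\in\mathcal H}\rho_k(H)<\infty$.*

*If the digraphs are symmetric, these are also equivalent to:*

*(c) there are $c,R>0$ such that each $H\in\mathcal H$ has a design with $\lambda(G-S)\geqslant c$ for every $S\subsetneq F$ having at most $k$ nodes in each ball of radius $R$.*

*Designs witnessing (a) and (c) can be computed in polynomial time.*

*Proof.* Propositions 8 and 9 show that (a) and (b) are equivalent. The fan at $v$ lies within distance $\rho_k$ of $v$, and $k$ other followers cannot meet all its paths. So Proposition 10 gives (b) ⇒ (c) with $R=\sup_H\rho_k(H)$. The implication (c) ⇒ (a) is immediate.

The fans are supplied by Proposition 4. The weights of Proposition 9 are explicit, and those of Proposition 10 require one rational linear system. ∎

*Remark.* For symmetric sensing and fixed $k,\Delta$, inequalities (4) and (6) relate $\Lambda_k$ and $1/\rho_k$ polynomially. Robots in the plane with a bounded sensing range and a minimum separation have $\beta(\ell)=O(\ell^2)$. In that case the exponents do not depend on $k$.

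We say that a symmetric $H$ has *holes of size at most $g$*, where $g\geqslant3$ is an integer, if every cycle is a sum modulo 2 of cycles of length at most $g$. Plane graphs whose bounded faces have at most $g$ sides are examples.

**Corollary 12.** *Let $H$ be symmetric with holes of size at most $g$. If deleting at most $k$ followers can disconnect $H$, then $\Lambda_k=0$. Otherwise*
$$
\Lambda_k\geqslant\frac1{256(k+1)(3k\Delta g)^{2k+2}}.
$$

*Proof.* A component not containing $r$ gives a zero eigenvalue, which proves the first claim. For the second, put $R=k\Delta g$, let $d$ be the distance in $H$, and fix $S\subset F$ with $\#S\leqslant k$.

We first show that distinct nodes $v,z\notin S$ are joined in $H-S$ by a path of length at most $d(v,z)+R$, using a parity argument of Timár [15]. Let $P$ be a shortest $v$–$z$ path in $H$, and let $P'$ be any $v$–$z$ path in $H-S$. Write $P+P'$ as a sum of cycles of length at most $g$, and let $Z$ be the sum of those meeting $S$. The edge set $P+Z$ equals $P'$ plus cycles avoiding $S$. It therefore avoids $S$, and its nodes of odd degree are $v$ and $z$.

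Thus $v$ and $z$ are connected in the graph $U$ formed by $P$ and the short cycles meeting $S$, with $S$ removed. Each node of $U$ outside $P$ is within distance $(g-2)/2$ in $U$ of one of the at most $k\Delta$ neighbors of $S$. A shortest path in $U$ has at most $g-1$ nodes that close to any given node. This gives the asserted length.

Now set $h(v)=\lceil d(v,r)/R\rceil$ and let $v\in F\setminus S$. If $d(v,r)\leqslant R+k$, take $z=r$. Otherwise take $z\notin S$ on a shortest path from $v$ to $r$ with $R\leqslant d(v,z)\leqslant R+k$. In both cases $h(z)<h(v)$. The path found above has length at most $3R$, and each of its nodes $u$ satisfies
$$
d(u,r)\leqslant d(v,z)+R+d(z,r)=d(v,r)+R.
$$
Hence it has an admissible initial segment. Lemma 5 gives fans of size at most $2(3R)^{k+1}$, and (6) completes the proof. ∎

By (7), this design reduces the error by a factor $e^{-s}$ in time $O(\max_vd(v,r)+\log n+s)$, with a constant depending only on $k,\Delta,g$.

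### D. Algebraic connectivity of layered path graphs

Let $H$ be symmetric. An *ear* of a node set $W$ is a path with distinct ends in $W$ and a nonempty interior outside $W$. Ear decompositions go back to Whitney [16], and versions with bounded ear length are studied in [17].

**Definition 13** (Ear design)**.** Let $W_1$ consist of $r$ and its neighbors. Obtain $W_{j+1}$ by adding the interior of an ear of $W_j$, until $V$ is reached. In the resulting *ear design*, each neighbor of $r$ observes only $r$. Every other follower observes its two neighbors on the ear that introduced it. All these weights are $1/2$.

Each added layer is a two-way path that receives information one way from upper layers. An ear design is thus a layered path graph as in [5], scaled by $1/2$, except that its links may skip layers and its paths may be single nodes.

**Theorem 14.** *Let $H$ be symmetric with $\Lambda_1>0$. Then*
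$$
\rho_1\leqslant2+\frac\Delta{\Lambda_1}\log\Bigl(1+\frac1{\Lambda_1}\Bigr).\tag{9}
$$
*Repeatedly adding a shortest ear produces an ear design $G$ such that*
$$
\lambda(G-S)\geqslant\frac1{\rho_1^2}\geqslant\frac{\Lambda_1^2}{16\Delta^2\log^2(1+1/\Lambda_1)}\tag{10}
$$
*for every $S\subsetneq F$ with at most one node on each ear, ends included.*

*Proof.* Let $W_1\subseteq W\neq V$. We bound the length of a shortest ear of $W$ in two ways.

First, apply Lemma 7 to an optimal design, with $k=1$ and $\lambda=\Lambda_1$. Since $H$ is connected, some node outside $W$ has a neighbor in $W$. Choose such a node $b$ minimizing $\eta$, and let $a\in W$ be adjacent to it. Then $a$ is a follower, because $b\notin W_1$.

Take a path $b=x_0\to x_1\to\cdots$ that avoids $a$ and satisfies (3). Let $x_{t+1}$ be its first node in $W$. By the choice of $b$ we have $\eta(x_t)\geqslant\eta(b)$, so $t\leqslant M/\Lambda_1$. Hence $a,x_0,\dots,x_{t+1}$ is an ear of length at most $2+M/\Lambda_1$.

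The construction therefore reaches $V$. Give each follower $v$ the least index $j$ with $v\in W_j$ as its layer. The two portions of its ear form a 1-fan, and the neighbors of $r$ have fans of size 2. This proves (9).

Second, take a layering attaining $\rho_1$ and a node $v\notin W$ minimizing $h$. Both of its fan paths end in $W$. Their first nodes in $W$ are followers, hence distinct. Stopping the paths there gives an ear of length at most $\rho_1$. So every ear of $G$ has length at most $\rho_1$.

As in [5], the matrix $L_{G-S}[r]$ is block triangular. Each irreducible diagonal block is half of a tridiagonal matrix of order $s\leqslant\rho_1-1$. That matrix has off-diagonal entries $-1$ and diagonal entries $2$, except that one end entry may be $1$. The eigenvalues of the block are therefore at least
$$
2\sin^2\frac{\pi}{4s+2}\geqslant\frac{18}{(4s+2)^2}\geqslant\frac1{\rho_1^2}.
$$
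The second inequality in (10) follows from (9), whose last term is at least $\log2>2/3$. ∎

## IV. Examples

### A. A ring: the square is necessary

Let $H$ be the cycle $r,v_1,\dots,v_n$ with $n\geqslant4$. The set $W_1$ has a single ear, so the proof of Theorem 14 gives $\rho_1=n-1$.

Consider a design with a positive guarantee. Each of $v_2,\dots,v_{n-1}$ must use both its neighbors. We can therefore choose $\pi_2,\dots,\pi_{n-1}>0$ with
$$
c_i:=\pi_iw(v_i,v_{i+1})=\pi_{i+1}w(v_{i+1},v_i)\qquad(2\leqslant i\leqslant n-2).
$$
Put $\Pi=\sum\pi_i$ and $R=\sum1/c_i$. Since $c_i\leqslant\pi_i$, we have $\Pi R\geqslant(n-3)^2$. Let $j$ be a median of $\pi$. After a reflection if necessary, $R'=\sum_{i\geqslant j}1/c_i\geqslant R/2$.

Delete $v_1$. Take the vector that equals one on $v_2,\dots,v_j$ and then drops by $1/(c_iR')$ across each edge, reaching zero at $v_{n-1}$. On the principal submatrix indexed by $v_2,\dots,v_{n-2}$, its $\pi$-weighted Rayleigh quotient is at most $2/(\Pi R')$. By Fact 1(ii) and (10),
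$$
\frac1{(n-1)^2}\leqslant\Lambda_1\leqslant\frac4{(n-3)^2}.
$$

Now add $k-1$ followers adjacent to all nodes. Then $\rho_k\leqslant n+k-2$, and deleting the new nodes shows that $\Lambda_k\leqslant4/(n-3)^2$. So the exponent in the degree-free bound (6) is optimal for every $k$.

### B. A doubled ring: the degree and the logarithm are necessary

Take an integer $d\geqslant2$, a sufficiently small $\lambda>0$, and
$$
m=\Bigl\lfloor\frac d{8\lambda}\log\frac1{16\lambda}\Bigr\rfloor.
$$
Arrange pairs of nodes $C_1,\dots,C_{2m}$ cyclically, and join consecutive pairs completely. Add two *gates*, which are the only neighbors of $r$. Join one gate to $C_1,\dots,C_d$ and the other to $C_{m+1},\dots,C_{m+d}$. Then $\Delta=2d+1$. Every ear of $W_1$ joins the two gates, so $\rho_1\geqslant m-d$.

Let each gate give weight one to $r$. A ring node adjacent to a gate gives it weight $1/2$, and gives $2\lambda$ to each node of the next pair. Every other ring node gives $1/2$ to each node of the next pair.

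Delete at most one follower. Surviving gates form diagonal blocks equal to one. Let $K$ be the remaining block, and let $y=y_i>0$ on $C_i$. Then $Ky\geqslant\lambda y$ holds provided that
$$
\frac{y_{i+1}}{y_i}\leqslant
\begin{cases}
1-2\lambda&\text{if $C_i$ has no gate},\\
1/2&\text{if its gate was deleted},\\
1/(8\lambda)&\text{if its gate survives}.
\end{cases}
$$
The product of these bounds around the ring is at least $e^{-8\lambda m}(16\lambda)^{-d}\geqslant1$, so such a $y$ exists. Hence $\Lambda_1\geqslant\lambda$, and (9) is sharp up to an absolute constant. Letting $d\to\infty$ with $\lambda$ fixed also shows that Theorem 11 needs its degree bound.

### C. Two deletions: layered path graphs do not suffice

Let $H$ be a fullerene graph, that is, a cubic 3-connected plane graph with faces of length five or six. Such graphs exist with arbitrarily many nodes. Choose any node as leader. Corollary 12 bounds $\Lambda_2$ below by an absolute constant.

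Suppose that $G$ is a design in which followers that observe each other do so with equal weights. This includes ear designs and, after scaling, the layered graphs of [5] with undirected layers.

If $G$ has a positive guarantee against two deletions, each of the $n-3$ followers not adjacent to $r$ must use all three of its neighbors. The principal submatrix on these followers is then symmetric. Its entries sum to at most 6, since at most six edges leave this set. By Fact 1(ii),
$$
\lambda(G)\leqslant\frac6{n-3}.
$$
Here a size-independent rate requires two-way links of unequal strength.

## V. Conclusions

For a fixed number of deletions and bounded sensing degree, a size-independent algebraic connectivity is attainable exactly when the sensing digraph has a layering with bounded fans. This can be checked, and suitable weights computed, in polynomial time. With symmetric sensing, layered path graphs with skipping links achieve such a rate against one deletion whenever any design does, but they can fail against two.

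Two quantitative questions remain open. We have not shown that the exponent $k+1$ in (4) is necessary for $k\geqslant2$; for $k=1$, inequality (9) improves it to one. We also do not know whether the exponential bound of Proposition 9 can be made polynomial for directed sensing.

## References

[1] M. Pirani and S. Sundaram. On the smallest eigenvalue of grounded Laplacian matrices. *IEEE Trans. Automat. Control*, 2016.

[2] E. Tegling, R. H. Middleton and M. M. Seron. Scalability and fragility in bounded-degree consensus networks. arXiv:1907.02717, 2019.

[3] H. Hao and P. Barooah. Improving convergence rate of distributed consensus through asymmetric weights. arXiv:1203.2717, 2012.

[4] M. Fiedler. Algebraic connectivity of graphs. *Czechoslovak Math. J.*, 23, 1973.

[5] R. Yoshise and K. Yamamoto. Algebraic connectivity of layered path graphs under node deletion. arXiv:2204.00356, 2022.

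[6] S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.

[7] L. C. Lau, K. C. Tung and R. Wang. Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues. arXiv:2211.09776, 2022.

[8] L. Pan, H. Shao, M. Mesbahi, D. Li and Y. Xi. Structural adaptivity of directed networks. arXiv:2208.13223, 2022.

[9] H. Zhang and S. Sundaram. Robustness of complex networks with implications for consensus and contagion. arXiv:1203.6119, 2012.

[10] L. Yuan and H. Ishii. Dynamic leader-follower consensus with adversaries: a multi-hop relay approach. arXiv:2511.19327, 2025.

[11] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[12] J. E. Cohen. Convexity of the dominant eigenvalue of an essentially nonnegative matrix. *Proc. Amer. Math. Soc.*, 81, 1981.

[13] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 38, 2011.

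[14] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1, 1991.

[15] Á. Timár. Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.*, 141, 2013.

[16] H. Whitney. Non-separable and planar graphs. *Trans. Amer. Math. Soc.*, 34, 1932.

[17] F. Havet and N. Nisse. Constrained ear decompositions in graphs and digraphs. *Discrete Math. Theor. Comput. Sci.*, 21, 2019.
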